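\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\ve{\varepsilon}
\def\vmax{v_{\max}}
\def\dd{\,\mathrm{d}}

\begin{document}

\title{\bf Sharp thresholds on the bankruptcy risk\\ in a model of debt with currency devaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capuani, Gilmore and Nguyen constructed equilibria for a stochastic model of debt whose bankruptcy risk $\rho$ blows up at a threshold $x^*$, assuming that the salvage rate $\theta$ is positive at $x^*$. We study how far their results extend. Suppose that $\theta(x^*)=0$, that $\rho$ has a finite growth exponent $\alpha$, and that $(x^*-x)\rho\theta$ has a limit. We compute a critical payment $u_c$ such that a classical equilibrium exists for every bankruptcy cost if $u_c<0$, for none if $u_c>1$, and for large but not for small costs if $0<u_c<1$. In the last case we find the exact critical cost, provided that $\alpha>2$ and the debt service at $x^*$ exceeds the income. This yields examples where a higher bankruptcy risk raises the bond price by an arbitrarily large factor and lowers the borrower's cost. For $\theta(x^*)>0$, we show that the borrower is inactive near $x^*$ for every bankruptcy cost if and only if $\int_0^{x^*}(x^*-x)\rho(x)\dd x=+\infty$.
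\end{abstract}

\section{Introduction}
We are concerned with the Hamilton-Jacobi system
\begin{equation}\label{sys}
\begin{cases}
(r+\rho(x))V=\rho(x)B+H(x,V',p)+\dfrac{\sigma^2x^2}{2}V'',\\[8pt]
(r+\lambda+v(x))p-(r+\lambda)=\rho(x)[\theta(x)-p]+H_\xi(x,V',p)\,p'+\dfrac{\sigma^2x^2}{2}p'',
\end{cases}
\end{equation}
with the boundary conditions
\begin{equation}\label{BC}
V(0)=0,\qquad p(0)=1,\qquad V(x^*)=B,\qquad p(x^*)=\theta(x^*).
\end{equation}
It was introduced by Capuani, Gilmore and Nguyen \cite{CGN} to describe a game between a sovereign borrower and competitive lenders. The unknowns are the borrower's expected cost $V$ and the bond price $p$, as functions of the debt-to-income ratio $x$. The borrower chooses a payment $u$ and a devaluation rate $v$, at running costs $L(u)$ and $c(v)$. Bankruptcy arrives with intensity $\rho(x)$ and is certain at $x^*$. It costs $B$ to the borrower and leaves the lenders with a fraction $\theta(x)$ of their capital.

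A bankruptcy risk of this kind appears in \cite{BN,BJ}, and a random income in \cite{NT,BMNP}. Devaluation was studied numerically in \cite{NT} and analytically in \cite{MN,MN2}. The stochastic existence theorems of \cite{BMNP,MN,CGN} all require $\theta(x^*)>0$, and their estimates degenerate with this number, because the drift of $x$ contains the factor $1/p$. In \cite{BMNP,MN} the salvage rate is allowed to tend to zero together with $x^*\to+\infty$. Zero recovery is common in the economic literature on debt dilution \cite{AA,DH}, where, however, the borrower decides when to default. Concerning the strategies, it is proved in \cite{CGN} that both controls are active near $x^*$ if $\rho$ is integrable and $B$ is large. Both vanish there if $(x^*-x)^2\rho\to+\infty$ and $(r+\lambda)x^*\ge2$. The intermediate risks are not covered.

Our purpose is to locate the limits of these results. Let $\theta(x^*)=0$, and assume that the limits
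\begin{equation}\label{lim}
\alpha=\lim_{x\to x^*-}\frac{\ln\rho(x)}{|\ln(x^*-x)|}\in[0,+\infty[\,,\qquad
\kappa=\lim_{x\to x^*-}(x^*-x)\rho(x)\theta(x)\in[0,+\infty]
\end{equation}
exist. Define
\begin{equation}\label{uc}
\Lambda=\frac{\kappa}{\max\{1,\alpha-1\}},\qquad u_c=(r+\lambda)x^*-\Lambda .
\end{equation}
By an equilibrium we mean a classical solution of \eqref{sys}--\eqref{BC} with $p>0$ on $[0,x^*[$. Under the remaining assumptions of \cite{CGN}, we prove that
\begin{itemize}\itshape
\item an equilibrium exists for every $B$ if $u_c<0$, and for no $B$ if $u_c>1$;
\item if $0<u_c<1$, there is none for small $B$, and there is one whenever
\[
rB>L(u_c)+\Lambda L'(u_c).
\]
If also $\alpha>2$ and $(r+\lambda)x^*>1$, there is none under the opposite strict inequality.
\end{itemize}
Informally, $(r+\lambda)x^*$ is the debt service at the threshold and $\Lambda$ is the largest flow of new loans that the lenders will supply there. The difference $u_c$ has to be paid out of an income equal to $1$. These thresholds involve neither the volatility nor the cost of devaluation.

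Multiplying $\rho$ by a constant multiplies $\Lambda$ by the same constant, so risk \emph{supports} the market. The reason is that an early bankruptcy pays the lenders before new bonds have diluted their claims. Corollary \ref{cor} shows that this effect already occurs for small positive values of $\theta(x^*)$.

The main difficulty is that the singular part of the drift depends on the unknown control, and may have either sign. We first show that the price can tend to zero only if the payment is large enough. We then decide whether the borrower makes that payment, by following combinations of $V'$, $p$ and $p'$ for which the singular terms cancel.

Finally, we return to the case $\theta(x^*)>0$ and close the gap described above:
\begin{itemize}\itshape
\item if $\int_0^{x^*}(x^*-x)\rho\dd x=+\infty$, then $u=v=0$ near $x^*$ in every equilibrium;
\item if this integral is finite and $B$ is large, then $u,v>0$ near $x^*$ in every equilibrium.
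\end{itemize}

Section 2 recalls the model and gives bounds that do not depend on $\theta(x^*)$. Section 3 treats existence first, and then the strategies near $x^*$.

\section{The model and the system of Hamilton-Jacobi equations}
\subsection{The model}
Fix $r,\sigma,x^*,B>0$, $\lambda\ge0$, $\mu\in\mathbb R$ and $0<\vmax<+\infty$, and write
\[
k=r+\lambda,\qquad m=\sigma^2-\lambda-\mu,\qquad \omega=\frac{k}{k+\vmax},\qquad a=a(x)=\frac{\sigma^2x^2}{2},\qquad d=x^*-x.
\]
Here $r$ is the interest rate, $\lambda$ the rate of repayment of the principal, and $\mu,\sigma$ the growth rate and the volatility of the income. In \cite{CGN} the debt-to-income ratio obeys
\[
\mathrm{d}x=\Big[\frac{kx-u}{p}+(m-v)x\Big]\dd t-\sigma x\dd\mathcal W,
\]
with $\mathcal W$ a Brownian motion. Thus the part $kx-u$ of the debt service that is not paid from income is financed by selling bonds at the price $p$. The borrower minimizes the expected discounted sum of the running costs and of $B$, while $p$ is the expected discounted payoff of a bond. Throughout the paper we assume the following.
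\begin{itemize}\itshape
\item[\bf(A1)] $\theta:[0,x^*]\to[0,1]$ is continuous and non-increasing, and locally Lipschitz on $[0,x^*[$.
\item[\bf(A2)] $\rho\in C^1([0,x^*[)$ is non-decreasing, with $\rho(0)=0$ and $\rho(x^*-)=+\infty$.
\item[\bf(A3)] $L\in C^2([0,1[)$ and $c\in C^2([0,\vmax[)$ vanish at $0$ and tend to $+\infty$ at the right endpoint. Moreover $L'(0),c'(0)>0$ and $L'',c''\ge\delta_0>0$.
\end{itemize}
These are the assumptions of \cite{CGN}, except that $\theta$ may vanish.

\subsection{The system and its basic properties}
The Hamiltonian in \eqref{sys} is
\begin{equation}\label{H}
H(x,\xi,p)=\min_{0\le u<1,\ 0\le v<\vmax}\Big\{L(u)+c(v)+\Big[\frac{kx-u}{p}+(m-v)x\Big]\xi\Big\}.
\end{equation}
The minimizers depend continuously on $(x,\xi,p)$ and are given by
\begin{equation}\label{uv}
L'(u)=\max\{L'(0),\xi/p\},\qquad c'(v)=\max\{c'(0),x\xi\}.
\end{equation}
The derivative $H_\xi$ is the square bracket in \eqref{H} at the minimizer, and $H(x,0,p)=0$. Hence, with $C_0=1+(k+|m|+\vmax)x^*$,
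\begin{equation}\label{C0}
|H_\xi|\le C_0/p,\qquad |H|\le C_0|\xi|/p\qquad\text{for }0<p\le1.
\end{equation}
We shall also use the continuous, non-increasing function
\[
f=\frac{k+\rho\theta}{k+\rho}=1-\frac{\rho}{k+\rho}(1-\theta),\qquad f(x^*)=\theta(x^*).
\]

\begin{definition}
Let $0\le x^-<x^+\le x^*$. A \emph{solution on $[x^-,x^+]$} is a continuous pair $(V,p)$ which is $C^2$ and satisfies $p>0$ and \eqref{sys} on $]x^-,x^+[$, with $v$ given by \eqref{uv} for $\xi=V'$, and such that
\[
(V,p)(x^-)=(0,1),\qquad (V,p)(x^+)=(B,f(x^+)).
\]
An \emph{equilibrium} is a solution on $[0,x^*]$.
\end{definition}
By \cite[Theorem 3.1]{CGN}, an equilibrium exists if $\theta(x^*)>0$.

Along a solution of \eqref{sys}, we let $u,v$ be the feedback controls \eqref{uv} and set
\[
\xi=V',\quad \eta=-p',\quad z=\xi/p,\quad W=B-V,\quad G=rB-(r+\rho)W,\quad b=H_\xi(x,V',p).
\]
The first equation reads $a\xi'=G-H$. In terms of the operator $Dw=aw'+bw$, we have
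\begin{align}
D\xi&=G-L(u)-c(v),\label{Dxi}\\
D\eta&=k+\rho\theta-(k+v+\rho)p,\label{Deta}\\
Dp&=kx-u+(m-v)xp-a\eta.\label{Dp}
\end{align}
None of the right-hand sides contains $1/p$. We shall often use the following fact: if $Dw<0$ at every zero of $w$, and $w$ is negative at one point, then $w$ stays negative to the right of that point.

\begin{lemma}\label{basic}
Every solution on $[x^-,x^+]$ satisfies:
\begin{itemize}
\item[(i)] $0\le V\le B$, $V'\ge0$ and $p\le1$;
\item[(ii)] $p(x)\ge\omega\,p(y)$ whenever $x\le y$;
\item[(iii)] $\omega W\le Bp$ and $1-p\le NV$, where $N=\max\{1/B,1/c'(0)\}$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf 1.} At a critical point of $V$ we have $aV''=G=(r+\rho)V-\rho B$. This excludes a negative minimum and a maximum larger than $B$. Suppose that $\xi<0$ on a maximal interval $]y_1,y_2[$. Since $0\le V\le B$, both endpoints are interior zeros of $\xi$, so $G(y_1)\le0\le G(y_2)$. But $W(y_2)>W(y_1)\ge0$ gives $G(y_2)<G(y_1)$. Hence $V'\ge0$.

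At a critical point of $p$, \eqref{Deta} gives
\begin{equation}\label{crit}
p\le f\quad\text{if }p''\le0,\qquad\qquad p\ge\omega f\quad\text{if }p''\ge0.
\end{equation}
In particular $p\le1$.

{\bf 2.} For (ii) we may assume $p(x)<p(y)$. The maximum of $p$ over $[x,x^+]$ is attained at some $y_2>x$, and $p(y_2)\le f(y_2)$. The minimum over $[x^-,y_2]$ is attained at an interior point $y_1$. Thus $p(x)\ge p(y_1)\ge\omega f(y_1)\ge\omega f(y_2)\ge\omega p(y)$.

{\bf 3.} The functions $w_1=\omega W/B-p$ and $w_2=1-p-NV$ are non-positive at $x^\pm$. By \eqref{Dxi} and \eqref{Deta},
\begin{align*}
D(w_1')&\ge(r+\rho)w_1+k-r\omega-(\lambda+v)p,\\
D(w_2')&\ge(r+\rho)w_2+\rho(NB-1)+Nc(v)-v.
\end{align*}
Note that $p<\omega$ where $w_1>0$, and that $c(v)\ge c'(0)v$. So $D(w_i')>0$ wherever $w_i>0$, and neither function has a positive maximum.
\end{proof}

Lastly, introduce
\[
h(\ell)=\min_{0\le u<1}\{L(u)+(kx^*-u)\ell\},\qquad \ell\ge0.
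\]
For $0\le\hat u<1$ one has $h(L'(\hat u))=L(\hat u)+(kx^*-\hat u)L'(\hat u)$. If also $\hat u<kx^*$, then $h$ is strictly increasing on $[0,L'(\hat u)]$. From \eqref{Dxi} and \eqref{Dp} we obtain
\begin{equation}\label{key}
D(\xi-\ell p)\le G-h(\ell)+\ell\,(kd+C_0p+a\eta)\qquad\text{for all }\ell\ge0.
\end{equation}

\section{Sharp thresholds for optimal feedback solutions}
\subsection{Existence and non-existence with a vanishing salvage rate}
In this subsection we add the assumption
\begin{itemize}\itshape
\item[\bf(A4)] $\theta(x^*)=0$, and the limits $\alpha<+\infty$ and $\kappa\le+\infty$ in \eqref{lim} exist.
\end{itemize}
Put $\gamma^*=\max\{1,\alpha-1\}$, so that $\Lambda=\kappa/\gamma^*$ and $u_c=kx^*-\Lambda$. When $0<u_c<1$, define
\[
B_c=\frac{L(u_c)+\Lambda L'(u_c)}{r}=\frac{h(L'(u_c))}{r}.
\]

\begin{theorem}\label{main}
Assume {\bf(A1)--(A4)}. Every equilibrium satisfies
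\begin{equation}\label{pay}
\limsup_{x\to x^*-}u(x)\ge u_c.
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(i)] If $u_c<0$, an equilibrium exists for every $B>0$.
\item[(ii)] If $u_c>1$, there is no equilibrium for any $B>0$.
\item[(iii)] If $0<u_c<1$, an equilibrium exists for every $B>B_c$, and there is none for sufficiently small $B>0$.
\item[(iv)] If $0<u_c<1$, $\alpha>2$ and $kx^*>1$, there is no equilibrium for any $B<B_c$.
\end{itemize}
\end{theorem}
The theorem does not decide the borderline cases $u_c\in\{0,1\}$ and $B=B_c$. Nor does it give the exact set of costs admitting an equilibrium in (iii) when $\alpha\le2$ or $kx^*\le1$. The next statement concerns data that satisfy all the assumptions of \cite{CGN}.

\begin{corollary}\label{cor}
Assume {\bf(A1)--(A4)}. For $0<\ve<1$, let $(V_\ve,p_\ve)$ be any equilibrium for the salvage rate $\theta_\ve=\max\{\theta,\ve\}$.
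\begin{itemize}
\item[(i)] If $u_c>1$, then $p_\ve\to0$ and $V_\ve\to B$ uniformly on $[1/k,x^*]$ as $\ve\to0$.
\item[(ii)] If $u_c<0$, then on each compact subset of $]0,x^*[$ the functions $p_\ve$ and $B-V_\ve$ have a positive lower bound independent of $\ve$.
\end{itemize}
\end{corollary}
For example, take
\[
kx^*=2,\qquad\theta(x)=1-\frac{x}{x^*},\qquad\rho(x)=\frac{Rx}{(x^*-x)^2},
\]
so that $u_c=2-R$. Fix $x\in[x^*/2,x^*[$ and increase $R$ from $1/2$ to $3$, which makes the risk six times larger everywhere. Whichever equilibria are selected, the price at $x$ rises by a factor that tends to infinity as $\ve\to0$. For small $\ve$, the borrower's cost at $x$ strictly decreases.

The proof of Theorem \ref{main} rests on five lemmas. The first two provide approximate solutions and their limits.

\begin{lemma}\label{approx}
If $0<x^-<x^+<x^*$, there is a solution on $[x^-,x^+]$.
\end{lemma}
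\begin{proof}
Let $\mathcal K$ be the closed convex set of pairs in $C^1([x^-,x^+])^2$ with values in $[0,B]\times[\omega f(x^+),1]$. Note that $f(x^+)>0$. Given $(\bar V,\bar p)\in\mathcal K$, compute $b$ and $v$ from this pair, and set $\tilde b=\int_0^1H_\xi(x,s\bar V',\bar p)\dd s$. Solve the linear equations
\[
aV''+\tilde bV'-(r+\rho)V=-\rho B,\qquad ap''+bp'-(k+v+\rho)p=-k-\rho\theta
\]
with the required boundary values. The maximum principle gives $(V,p)\in\mathcal K$. By \eqref{C0} the coefficients are bounded uniformly over $\mathcal K$, so $(V,p)$ is bounded in $C^2$. The resulting map is continuous and compact, and Schauder's theorem gives a fixed point. There $\tilde bV'=H(x,V',p)$, so \eqref{sys} holds.
\end{proof}

\begin{lemma}\label{compact}
Let $(V_n,p_n)$ be solutions on $[x_n^-,x_n^+]$, where $x_n^-\to0$ and $x_n^+\to x^*$, for costs $B_n\to B\ge0$ and salvage rates $\theta_n\to\theta$ uniformly. Along a subsequence, $p_n$ converges locally uniformly on $]0,x^*[$ to a continuous function $p$ with $p(x^*-)=0$. On $\Omega=\{p>0\}$, the pairs converge in $C^2_{\rm loc}$ to a solution of \eqref{sys} with $0\le V\le B$.
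\end{lemma}
\begin{proof}
Fix $y\in]0,x^*]$ and $A\ge0$, and put $s=|x-y|$ and $\psi=A+\sqrt{s/\delta}$. Suppose that $p_n-\psi$ has a positive local maximum at a point with $0<s<\delta$. There $|bp_n'|\le C_0|\psi'|/\psi\le C_0/(2s)$ and $p_n''\le-1/(4\delta s)$. Writing $f_n$ for the function $f$ associated with $\theta_n$, we get
\begin{equation}\label{touch}
(k+\rho)(p_n-f_n)\le ap_n''+bp_n'\le\frac1s\Big(\frac{C_0}{2}-\frac{a}{4\delta}\Big).
\end{equation}
For $y$ in a compact subset of $]0,x^*[$ this is impossible if $\delta$ is small, uniformly in $n$ and $y$. Choosing $A=p_n(y)$ gives $p_n(x)\le p_n(y)+\sqrt{|x-y|/\delta}$, so the $p_n$ are locally equicontinuous.

For $y=x^*$ choose $A=f_n(x^*-\delta)$. Then the left side of \eqref{touch} is positive, while the right side is negative for small $\delta$. Since $p_n\le\psi$ at both ends of $[x^*-\delta,x_n^+]$, the same holds inside. Any limit $p$ thus satisfies $\limsup_{x\to x^*-}p\le f(x^*-\delta)$, which tends to $0$ with $\delta$.

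On compact subintervals of $\Omega$, \eqref{C0} gives $|V_n''|\le C(1+|V_n'|)$ and $|p_n''|\le C(1+|p_n'|)$. The mean value theorem and Gr\"onwall's inequality yield bounds in $C^2$. A subsequence converges in $C^1_{\rm loc}(\Omega)$, and then in $C^2_{\rm loc}(\Omega)$ by the equations.
\end{proof}

The next two lemmas describe how the price can reach zero at a point $y\in]0,x^*]$. They hold for all $B\ge0$. Set
\[
(\kappa_y,\gamma_y)=(0,1)\quad\text{if }y<x^*,\qquad(\kappa_y,\gamma_y)=(\kappa,\gamma^*)\quad\text{if }y=x^*,
\]
so that $(y-x)(k+\rho\theta)\to\kappa_y$ as $x\to y-$.

\begin{lemma}\label{decay}
Let $\kappa_y<+\infty$ and $0<\gamma<\gamma_y$. For all $\delta$ below a positive constant independent of $B$, every solution of \eqref{sys} on $]y-\delta,y[$ with $0<p\le1$ and $p(y-)=0$ satisfies $p(x)\le\big((y-x)/\delta\big)^\gamma$.
\end{lemma}
\begin{proof}
Put $s=y-x$ and $\psi=(s/\delta)^\gamma$. If the bound fails, $p-\psi$ has a positive interior maximum. There $|bp'|\le C_0\gamma/s$, and \eqref{Deta} gives
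\[
-\frac Cs\le ap''-\rho p\le\psi\cdot\Big(\frac{a\gamma(\gamma-1)}{s^2}-\rho\Big),
\]
with $C$ independent of $\delta$ and $B$. If $\gamma<1$, the right side is at most $-a\gamma(1-\gamma)/(\delta s)$. If $\gamma\ge1$, then $y=x^*$ and $\alpha>\gamma+1\ge2$. For small $\delta$ the bracket is then at most $-s^{-\gamma-1}$, and the right side is at most $-1/(\delta^\gamma s)$. In both cases we reach a contradiction for small $\delta$.
\end{proof}

\begin{lemma}\label{need}
Let $(V,p)$ solve \eqref{sys} on a left neighborhood of $y$, with $0<p\le1$ and $p(y-)=0$. If $\bar u<ky-\kappa_y/\gamma_y$, there are points arbitrarily close to $y$ where $p'<0$ and $u>\bar u$.
\end{lemma}
\begin{proof}
Suppose not. Choose $0<\beta<ky-\bar u$, $0<\gamma<\gamma_y$ and $\kappa_1$ with $\kappa_y<\kappa_1<\beta\gamma$. Put $P(s)=p(y-s)$ and $E=s\dot P/P$. For small $s$, at every point where $E>0$ we have $u\le\bar u$, and hence $bP\ge\beta$. By \eqref{Deta},
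\begin{equation}\label{conv}
a\,s\ddot P\ge\beta E-\kappa_1\qquad\text{wherever }E>0.
\end{equation}
Consequently, at a point where $E=\gamma$,
\[
s\dot E=E-E^2+\frac{s^2\ddot P}{P}\ge\gamma-\gamma^2+\frac{s}{aP}(\beta\gamma-\kappa_1).
\]
This is positive if $\gamma\le1$. If $\gamma>1$ it is positive for small $s$, because $P/s\to0$ by Lemma \ref{decay}. So on some interval $]0,s_0]$ the inequality $E>\gamma$ persists as $s$ increases.

Lemma \ref{decay}, applied with a larger exponent, gives $P/s^\gamma\to0$. This positive function must have a positive derivative at points arbitrarily close to $0$, and there $E>\gamma$. Therefore $E>\gamma$ on all of $]0,s_0]$. Now \eqref{conv} gives $\ddot P\ge(\beta\gamma-\kappa_1)/(a(x^*)s)$, so $\dot P\to-\infty$ as $s\to0$. This contradicts $E>0$.
\end{proof}

The last lemma keeps the approximate prices away from zero.

\begin{lemma}\label{lower}
Assume either $u_c<0$, or $0<u_c<1$ and $B>B_c$. If $(V_n,p_n)$ are solutions on $[1/n,x^*-1/n]$, then $\liminf_n p_n(x)>0$ for every $x\in]0,x^*[$.
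\end{lemma}
\begin{proof}
{\bf 1.} Suppose first that $\Lambda=0$. Then $kx^*<1$ and $rB>L(kx^*)$. Testing \eqref{H} with $(u,v)=(kx,0)$, we find
\begin{equation}\label{Wsup}
-aW_n''-mxW_n'+(r+\rho)W_n\ge rB-L(kx^*)>0.
\end{equation}
On a compact subinterval of $]0,x^*[$, the function $W_n\ge0$ lies above the solution of the corresponding linear equation with zero boundary values. That solution is positive in the interior and independent of $n$. Lemma \ref{basic}(iii) gives the conclusion.

{\bf 2.} From now on $\Lambda>0$. If $u_c<0$, set $\bar u=0$. Otherwise choose
\[
u_c<\bar u<\hat u<\min\{1,kx^*\}\qquad\text{with}\qquad h(L'(\hat u))<rB,
\]
and define the positive constants
\[
z_0=L'(\bar u),\qquad \ell=L'(\hat u),\qquad \tau=\frac{h(\ell)-h(z_0)}4,\qquad\beta=\frac{kx^*-\hat u}3 .
\]
In both cases $0<kx^*-\bar u<\Lambda$. Hence there are $\gamma>\gamma^*$ and $\kappa_1$ with $\gamma(kx^*-\bar u)<\kappa_1<\kappa$. Fix $\delta<x^*/4$ such that $d\rho\theta\ge\kappa_1$ for $d\le\delta$. When $u_c>0$ we have $\kappa<+\infty$, and we also require
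\begin{equation}\label{delta}
k\delta\ell\le\tau,\qquad k\delta\le\beta,\qquad d(k+\rho\theta)\le\kappa+1\quad\text{for }d\le\delta.
\end{equation}
Take a smooth positive function $\phi$ on $[0,x^*[$ such that $\phi=1$ for $d\ge\delta$ and $0\le-\phi'/\phi\le\gamma/d$, with equality on the right for $d\le\delta/2$. Near $x^*$ it is a multiple of $d^\gamma$. Since $\gamma>\max\{1,\alpha-1\}$,
\begin{equation}\label{phi}
\phi/d,\qquad d\,|\phi''|,\qquad d\,(k+\rho)\phi\qquad\text{are bounded.}
\end{equation}

It suffices to bound $t=\min p_n/\phi$ away from zero. Suppose that $t\to0$ along a subsequence. We drop the index $n$, and all constants in $O(t)$ are independent of it. Let the minimum be attained at $x_0$, and put $d_0=x^*-x_0$, $p_0=p(x_0)$ and $R_0=r+\rho(x_0)$. By \eqref{phi},
\begin{equation}\label{small}
p_0/d_0=O(t),\qquad R_0\,p_0\,d_0=O(t).
\end{equation}
At the left endpoint $p/\phi\ge1$. At the right endpoint $p/\phi\ge\kappa_1/(d(k+\rho)\phi)$, which is bounded away from zero. So $x_0$ is interior. If $d_0\ge\delta$, then \eqref{crit} gives $t\ge\omega f(x^*-\delta)$. Hence $d_0<\delta$.

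At $x_0$ we have $0\le\eta\le\gamma p_0/d_0$ and $\eta'\le-t\phi''$. Multiplying \eqref{Deta} by $d_0$, we get
\[
\kappa_1-O(t)\le d_0\,D\eta(x_0)\le\gamma\max\{kx^*-u(x_0),0\}+O(t).
\]
It follows that $u(x_0)<\bar u$. If $u_c<0$ this is absurd, and the proof is complete. In the remaining case we have shown that $\xi(x_0)<z_0p_0$.

{\bf 3.} We look to the left of $x_0$ and claim that
\begin{equation}\label{G0}
G(x_0)<h(z_0)+2\tau=h(\ell)-2\tau.
\end{equation}
Let $[y,x_0]$ be the largest subinterval of $[x_0-d_0,x_0]$ on which $\xi\le z_0p_0$. There $p\ge t\phi\ge p_0$, so $z\le z_0$ and
\[
H\le h(z)+|m|x\xi\le h(z_0)+O(t).
\]
Also $W\le W(x_0)+z_0p_0d_0$, so $G\ge rB-R_0W\ge G(x_0)-O(t)$. If \eqref{G0} fails, then $a\xi'=G-H\ge\tau$ on $[y,x_0]$. This forces $y=x_0-d_0$, and by \eqref{small}
\[
\xi(y)\le z_0p_0-\tau d_0/a(x^*)<0,
\]
contrary to Lemma \ref{basic}(i). This proves \eqref{G0}. Since $h(\ell)<rB$, it follows that $R_0W(x_0)>2\tau$.

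{\bf 4.} We now look to the right. For $x\ge x_0$, the monotonicity of $\theta$ and \eqref{delta} give
\[
\rho(x)\ge\frac{\kappa_1}{d\,\theta(x_0)}\ge\frac{\kappa_1}{\kappa+1}\cdot\frac{d_0}{d}\,R_0 .
\]
So there is $\zeta\in]0,1/2[$, independent of $n$, such that $\rho\ge2rBR_0/\tau$ for $d\le2\zeta d_0$.

Let $[x_0,y]$ be the largest interval in the domain on which $d\ge\zeta d_0$ and $z\le\ell$. On this interval Lemma \ref{basic}(ii) gives $p\le p_0/\omega$, hence $\xi\le\ell p_0/\omega$. By \eqref{small},
\begin{equation}\label{right}
R_0W\ge R_0W(x_0)-O(t)\ge\tau,\qquad G\le rB-R_0W\le G(x_0)+O(t).
\end{equation}
In particular $y<x^*-1/n$, because $W$ vanishes at that endpoint. Moreover $u\le\hat u$, so $bp\ge3\beta-k\delta-O(t)\ge\beta$. Wherever $\eta>0$, \eqref{Deta} then yields
\[
a\eta'\le\frac{\kappa+1}{\zeta d_0}-\frac{\beta\omega}{p_0}\,\eta .
\]
Since $\eta(x_0)\le\gamma p_0/d_0$, we deduce that $\eta\le Cp_0/d_0=O(t)$ on $[x_0,y]$. Combining \eqref{key}, \eqref{delta}, \eqref{G0} and \eqref{right},
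\[
D(\xi-\ell p)\le-2\tau+k\delta\ell+O(t)<0\qquad\text{on }[x_0,y].
\]
Thus $z(y)<\ell$, and therefore $y=x^*-\zeta d_0$.

For $\zeta d_0\le d\le2\zeta d_0$, the choice of $\zeta$ and \eqref{right} give $G\le-rB$. As $b\xi\ge0$, \eqref{Dxi} implies $a\xi'\le-rB$ there. Hence
\[
\xi(y)\le\ell p_0/\omega-rB\zeta d_0/a(x^*)<0
\]
by \eqref{small}, again contradicting Lemma \ref{basic}(i).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Lemma \ref{need} with $y=x^*$ gives \eqref{pay}. Since $u<1$, this also proves (ii). The other assertions are proved in three steps.

\medskip\noindent{\bf Step 1.} \emph{Existence in (i) and (iii).} Take solutions on $[1/n,x^*-1/n]$ from Lemma \ref{approx}. By Lemmas \ref{compact} and \ref{lower}, a subsequence converges on $]0,x^*[$ to a solution $(V,p)$ of \eqref{sys} with $p>0$ and $p(x^*-)=0$. The inequalities of Lemma \ref{basic}(iii) pass to the limit. The first gives $V(x^*-)=B$, and by the second it only remains to show that $V(0+)=0$.

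By Lemma \ref{basic}(ii), the $p_n$ are uniformly positive on $[1/n,x^*/2]$. Testing \eqref{H} with $u=v=0$ gives $H\le CxV_n'$ there. Choose $0<\nu<1$ with $C\nu\le r$, and for $\delta<x^*/2$ set
\[
\psi=\frac{B\rho(\delta)}{r}+B\Big(\frac x\delta\Big)^\nu .
\]
At a positive maximum of $V_n-\psi$ on $[1/n,\delta]$, necessarily interior, we would have
\[
rV_n\le\rho(\delta)B+Cx\psi'+a\psi''\le r\psi,
\]
which is impossible. Hence $\limsup_{x\to0+}V\le B\rho(\delta)/r$, and we let $\delta\to0$.

\medskip\noindent{\bf Step 2.} \emph{Proof of (iv).} Suppose that an equilibrium exists with $B<B_c$. Choose $0<\bar u<u_c$ such that $\ell=L'(\bar u)$ satisfies $h(\ell)>rB$, and fix $1<\gamma<\alpha-1$. Since $kx^*>1>u$, the product $bp$ has a positive lower bound near $x^*$. By Lemma \ref{decay}, $b\ge\beta d^{-\gamma}$ there, for some $\beta>0$. The function $g=\exp\int b/a$ is therefore not integrable near $x^*$. Since $(gw)'=g\,Dw/a$, we conclude that
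\begin{equation}\label{neg}
\limsup_{x\to x^*-}Dw<0\quad\Longrightarrow\quad w<0\ \text{ near }x^*.
\end{equation}
For each $\ve>0$ we have $D(\eta-\ve)\le(\kappa+1)/d-\ve\beta d^{-\gamma}\to-\infty$, so $\limsup\eta\le0$. Then \eqref{key} gives
\[
\limsup_{x\to x^*-}D(\xi-\ell p)\le rB-h(\ell)<0.
\]
By \eqref{neg}, $z<\ell$ and so $u\le\bar u$ near $x^*$. This contradicts \eqref{pay}.

\medskip\noindent{\bf Step 3.} \emph{Non-existence in (iii).} Suppose that equilibria $(V_n,p_n)$ exist for a sequence $B_n\to0$, and apply Lemma \ref{compact}. On $\Omega$ the limit has $V=0$, hence $u=0$. At the right endpoint of a component of $\Omega$, this contradicts Lemma \ref{need} with $\bar u=0$. So $\Omega$ is empty and, along a subsequence,
\begin{equation}\label{p0}
p_n\to0\qquad\text{locally uniformly on }]0,x^*[.
\end{equation}
We drop the index $n$. Choose $\gamma=1$ if $\alpha\le2$, and $1<\gamma<\gamma^*$ otherwise, in such a way that $3\tau:=kx^*-\kappa/\gamma>0$. With $\ell=L'(0)$, consider
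\[
F=\frac{\xi}{\ell}-p+\frac{d}{\gamma}\,\eta .
\]
Since $L(u)\ge\ell u$, the payment cancels when we combine \eqref{Dxi}--\eqref{Dp}:
\[
DF\le\frac{rB}{\ell}-kx+C_0p+\frac d\gamma(k+\rho\theta)+a\Big(1-\frac1\gamma\Big)\eta .
\]
Lemma \ref{decay} gives $p\le C\sqrt d$, and also $p\le Cd^\gamma$ if $\gamma>1$, uniformly in $n$. We can thus fix $\delta>0$ such that, for all large $n$,
\begin{equation}\label{DF}
DF\le-2\tau+a\Big(1-\frac1\gamma\Big)\eta,\qquad a(\gamma-1)\frac pd\le\tau\qquad\text{for }d\le\delta.
\end{equation}
At a zero of $F$ we have $\eta\le\gamma p/d$, and hence $DF<0$. If $F$ were negative at some point with $d\le\delta$, it would stay negative up to $x^*$. From that point on we would have $z<\ell$, and so $u=0$, wherever $p'<0$. This contradicts Lemma \ref{need}. Therefore $F\ge0$ on $I=[x^*-\delta,x^*-\delta/2]$.

Next, set
\[
p_*=\frac{k}{2\,(k+\vmax+\rho(x^*-\delta/2))}.
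\]
By \eqref{p0}, $p<p_*-B$ on $I$ for large $n$. Let $y$ be the last point to the left of $I$ where $p=p_*$. On $[y,x^*-\delta/2]$ we have $D\eta\ge k/2>rB\ge D\xi$. In addition,
\[
\int_y^{x^*-\delta}(\eta-\xi)\dd x\ge p_*-p(x^*-\delta)-B>0.
\]
So $\xi-\eta$ is negative somewhere in $[y,x^*-\delta]$, and consequently $\eta>\xi\ge0$ on $I$.

On $I$ the ratio $Q=F/\eta$ thus takes values in $[0,1/\ell+\delta]$. By \eqref{DF},
\[
Q'=\frac{\eta\,DF-F\,D\eta}{a\eta^2}\le1-\frac{2\tau}{a\eta}.
\]
Hence $\int_I\eta^{-1}\dd x\le C$ uniformly in $n$. The Cauchy--Schwarz inequality gives
\[
\frac{\delta^2}{4}\le\int_I\eta\dd x\cdot\int_I\frac{\mathrm{d}x}{\eta}\le C\,p_n(x^*-\delta),
\]
which contradicts \eqref{p0}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
{\bf(i).} Note that $1/k<x^*$. Apply Lemma \ref{compact} along any sequence $\ve_n\to0$. If $1/k\in\Omega$, its component has a right endpoint $y\in]1/k,x^*]$, and $ky-\kappa_y/\gamma_y>1$. This contradicts Lemma \ref{need} with $\bar u=1$. Hence $p_\ve(1/k)\to0$, and we conclude by Lemma \ref{basic}(ii)--(iii).

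{\bf(ii).} When $u_c<0$, part 2 of the proof of Lemma \ref{lower} uses the salvage rate only through lower bounds on $d\rho\theta$ and $f$. These remain valid for $\theta_\ve\ge\theta$. The right endpoint is excluded because $p_\ve/\phi\to+\infty$ at $x^*$. Hence $p_\ve\ge t_0\phi$, with $t_0>0$ independent of $\ve$.

On a compact subinterval of $]0,x^*[$ we then have $H\le CV_\ve'$, so
\[
-aW_\ve''-CW_\ve'+(r+\rho)W_\ve\ge rB.
\]
The comparison used after \eqref{Wsup} gives the lower bound on $W_\ve$.
\end{proof}

\subsection{Payment and devaluation near $x^*$}
We now take $\theta(x^*)>0$, as in \cite{CGN}, and drop {\bf(A4)}. The integral condition below is classical for linear equations. It goes back to B\^ocher (see \cite[Chapter XI]{H}), and it is the one-dimensional form of the condition studied in \cite{OP} for the Hopf lemma with singular potentials. We show that it also governs \eqref{sys}, with constants independent of the costs.

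\begin{proposition}\label{hopf}
Assume {\bf(A1)--(A3)} and $\theta(x^*)>0$, and set $J=\int_0^{x^*}(x^*-x)\rho(x)\dd x$. In every equilibrium the limit $\xi^*=V'(x^*-)$ exists. If $J=+\infty$, then $\xi^*=0$. If $J<+\infty$, then
\[
K_1B\le\xi^*\le K_2B,
\]
where, for given $\vmax$, the constants $K_1,K_2>0$ do not depend on $B$, $L$, $c$ or the equilibrium.
\end{proposition}
\begin{proof}
{\bf 1.} By Lemma \ref{basic}(ii), $p\ge\omega\theta(x^*)$. As in Lemma \ref{approx}, write $H=\tilde b\xi$, where $|\tilde b|\le C_0/(\omega\theta(x^*))$. Fix $\delta<x^*/2$, using only this bound, so that $g(x)=\exp\big(-\int_x^{x^*}\tilde b/a\big)$ lies in $[1/2,2]$ for $d\le\delta$. Integrating $(g\xi)'=gG/a$, we obtain
\begin{equation}\label{id}
(g\xi)(y)+\int_x^y\frac{g\,(r+\rho)W}{a}=(g\xi)(x)+rB\int_x^y\frac ga,\qquad x^*-\delta\le x<y<x^*.
\end{equation}
Since $\xi\ge0$, the first integral stays bounded as $y\to x^*$, and so it converges. Hence $\xi^*$ exists and is finite, and $\rho W$ is integrable. If $\xi^*>0$, then $W/d\to\xi^*$ forces $J<+\infty$.

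There is a point $x\in]x^*-\delta,x^*[$ with $\xi(x)\le B/\delta$. Using it in \eqref{id} gives $\xi^*\le K_2B$.

{\bf 2.} Let $J<+\infty$. Decrease $\delta$ so that $\int_{x^*-\delta}^{x^*}2(r+\rho)\,d/a\le1/4$, and let $S$ be the supremum of $\xi$ for $d\le\delta$. Then $W\le Sd$, and letting $y\to x^*$ in \eqref{id} yields
\[
\xi^*+\frac S4\ge\frac{\xi(x)}2+\frac{rB\,d}{2a(x^*)}\qquad\text{for }d\le\delta.
\]
Dropping the last term and taking the supremum gives $S\le4\xi^*$. Taking $d=\delta$ then gives $\xi^*\ge rB\delta/(4a(x^*))$.
\end{proof}

\begin{corollary}\label{idle}
Under the assumptions of Proposition \ref{hopf}, every equilibrium has the following properties.
\begin{itemize}
\item[(i)] If $J=+\infty$, then $u=v=0$ near $x^*$.
\item[(ii)] If $J<+\infty$, then $u,v>0$ near $x^*$ when $K_1B>\max\{L'(0)\theta(x^*),\,c'(0)/x^*\}$, while $u=v=0$ near $x^*$ when $K_2B<\min\{L'(0)\theta(x^*),\,c'(0)/x^*\}$.
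\end{itemize}
\end{corollary}
\begin{proof}
As $x\to x^*-$, we have $V'/p\to\xi^*/\theta(x^*)$ and $xV'\to x^*\xi^*$. Apply \eqref{uv}.
\end{proof}

Thus the hypothesis $kx^*\ge2$ of \cite{CGN} can be removed, and for a risk comparable to $(x^*-x)^{-\alpha}$ the transition occurs exactly at $\alpha=2$. The hypothesis $\theta(x^*)>0$, on the other hand, cannot be removed. Take
\[
kx^*=2,\qquad\rho(x)=\frac{3x^*x}{(x^*-x)^3},\qquad\theta(x)=\Big(1-\frac x{x^*}\Big)^2 .
\]
These data satisfy both conditions $kx^*\ge2$ and $(x^*-x)^2\rho\to+\infty$, and they give $\Lambda=3/2$ and $u_c=1/2$. By Theorem \ref{main}, an equilibrium exists if $rB>L(\frac12)+\frac32L'(\frac12)$, and none exists under the opposite strict inequality. In every equilibrium $\limsup_{x\to x^*-}u(x)\ge1/2$, so the borrower makes payments arbitrarily close to $x^*$.

\end{document}
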